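# Adaptive Robust Filtering up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

### Abstract

Robust filters give up accuracy on clean data in return for protection against outliers. Their natural benchmark, the Bayes filter that knows the contaminated observation density, is usually regarded as infeasible. We show that it can be attained asymptotically. Let the signal be a linear function of a centered stationary Gaussian vector autoregression, with nonsingular transition and noise matrices, that is reversible or has nonresonant eigenvalues. Let each observation be drawn from an unknown, time-invariant density that depends only on the current signal. We assume only that a known statistic of the observation falls within a bounded distance of the signal with probability uniformly greater than one half. We construct one filter whose expected total variation distance to the exact filter tends to zero for every such density. The dynamics may be unknown as well: a single filter serves all reversible autoregressions and almost all others. The conclusion also holds for known scalar diffusions with discrete spectrum on an unbounded interval. For Gaussian dynamics the level one half is sharp, and the convergence cannot be uniform over contaminations. We give no rate and no fast algorithm. Applications include consistent estimation of stochastic volatility dynamics under state-dependent outliers, and the exact contamination threshold of a multifractal model.

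**Keywords:** Adaptive estimation, breakdown point, hidden Markov model, identification, robust statistics, state-space model, stochastic volatility.

# 1 Introduction

A filter turns observations $Y_t=\{y_1,\dots,y_t\}$, $y_t\in\mathbb R^p$, into a distribution for a hidden Markov state $x_t$, or for a *signal* $s_t\in\mathbb R^d$ that is a function of the state. Bayes' rule does this optimally when the observation density $f(y|s)$ is correct. In the presence of outliers the data come from another density $f_{cont}(y|s)$, and the optimal filter is

$$\lambda_{cont}(x_t|Y_t)\propto f_{cont}(y_t|s_t)\,\lambda_{cont}(x_t|Y_{t-1}).\tag{1.1}$$

Calvet, Czellar and Ronchetti (2015), henceforth CCR, take (1.1) as the yardstick for robust filtering. Because $f_{cont}$ is unknown, they modify $f$ so that each observation has a bounded impact, and they tune the modification by the efficiency they are willing to lose on clean data. They then measure the distance to (1.1) by simulation. This paper asks whether that distance can be driven to zero, by one filter, on clean and contaminated data alike. We allow both the frequency and the distribution of the outliers to depend on the signal in an arbitrary way.

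Earlier work on robust filtering limits the damage done by outliers. Masreliez and Martin (1977) brought the minimax approach of Huber (1964) to the Kalman filter, and Ruckdeschel (2010) solved a one-step minimax problem for general models. Schick and Mitter (1994) approximated the filter to first order in the contamination rate. Duran-Martin et al. (2024) bounded the influence of one observation on the posterior. Chen, Koehler, Moitra and Yau (2022) bounded the excess risk in linear models under adversarial outliers. Their contamination is stronger than ours, and their bounds remain positive at a fixed contamination rate. Our goal is closer to adaptive estimation (Stone, 1975; Bickel, 1982), where ignorance of the noise distribution costs nothing in the limit.

The closest results come from the literature on nonparametric hidden Markov models. With finitely many states and an ergodic transition matrix of full rank, the model is identified up to labels if distinct states have distinct observation distributions (Alexandrovich, Holzmann and Leister, 2016). De Castro, Gassiat and Le Corff (2017) estimate finite-state filters consistently under rank conditions. For continuous states, Gassiat, Le Corff and Lehéricy (2020) treat additive noise that is independent of the state. Hu and Schennach (2008) and Hu and Shum (2012) allow dependent noise, but they require injective integral operators and a known normalization of the error distribution. An, Kevrekidis, Lu and Maggioni (2022) study moment estimators of an unknown observation function when the state process is known. Distinctness, injectivity and independence of the noise can all be destroyed by an arbitrarily small contamination, as Section 2.1 shows. To our knowledge, no earlier result recovers the exact filter of a continuous state throughout a contamination neighborhood.

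Our results are organized as follows. In Section 2, we introduce a *majority condition*: more than half of the time, a known statistic of $y_t$ lies within a bounded distance of $s_t$. For nondegenerate Gaussian dynamics that are reversible or nonresonant, we prove that the law of the observations then determines both the law of the signal and $f_{cont}$. No ambiguity of labels remains. We obtain a parallel result for a class of known nonlinear reversible dynamics.

In Section 3, we construct a filter that converges to (1.1) under these conditions. For the usual location and volatility models, it is asymptotically exact on clean data and under each contamination of level below one half. We also show that, with Gaussian dynamics, no filter has this property at level one half.

In Section 4, we treat the three families of models considered by CCR: multifractal volatility, linear Gaussian systems and stochastic volatility. Section 5 concludes. The Appendix contains the assumptions and the proofs.

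Two differences from CCR should be kept in mind. Our observation densities do not depend on time or on past observations. We also measure accuracy in total variation, because their Kullback-Leibler criterion can be infinite when $f_{cont}$ has zeros.

# 2 Identification under Contamination

## 2.1 Adaptive Filters and the Majority Condition

The state is a stationary Markov chain. Given the chain, the observations are independent and $y_t$ has law $\Phi_{s_t}$ (Assumption 1). We call $\Phi$ the *observation kernel*. It is *dominated* if it has a density $f_{cont}$ with respect to some $\sigma$-finite measure, which need not be known. We write $|\cdot|$ for the maximum norm and $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$.

**Definition 1 (Adaptive filter)** *A filter is a sequence of probability distributions $\hat\lambda_t$, each a measurable function of $Y_t$. It is adaptive over a class of models if, under every model in the class,*

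$$\lim_{t\to\infty}\mathbb E\,\big\|\hat\lambda_t-\lambda_{cont}(\cdot|Y_t)\big\|_{TV}=0,\tag{2.1}$$

*where $\lambda_{cont}(\cdot|Y_t)$ is the true conditional law of the signal (or, where specified, of the state).*

By (2.1), decisions based on an adaptive filter have vanishing excess Bayes risk for every bounded loss.

Fix a Borel function $h:\mathbb R^p\to\mathbb R^d$, which gives a crude reading of the signal. Typical choices are $h(y)=y$ in a location model and $h(y)=\log y^2$, with $h(0)=0$, in a volatility model.

**Definition 2 (Majority condition)** *The kernel $\Phi$ satisfies the majority condition if, for some finite $r_0$,*

$$\inf_s\ \Phi_s\{y:|h(y)-s|\le r_0\}>\tfrac12.\tag{2.2}$$

Neither $r_0$ nor the margin in (2.2) needs to be known. The condition involves no smoothness, moments, centering or nominal density.

To relate it to contamination, let $f_s$ be the law with nominal density $f(\cdot|s)$. We say that $f$ has *tight errors* if

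$$\lim_{r\to\infty}\ \sup_s f_s\{y:|h(y)-s|>r\}=0 .$$

In that case (2.2) holds whenever $\sup_s\|\Phi_s-f_s\|_{TV}<1/2$. In particular, for $\varepsilon<1/2$ it holds throughout the gross-error neighborhood

$$\mathcal U_\varepsilon=\{\Phi\text{ dominated}:\ \Phi_s\ge(1-\varepsilon)f_s\text{ for all }s\}.\tag{2.3}$$

*Illustrative Example.* Let $f(y|s)=\phi(y-s)$, where $\phi$ is the standard normal density. Cut the line into intervals of length $\delta$, let $I(s)$ be the interval containing $s$, and set

$$f_{cont}(y|s)=\frac{\sup_{u\in I(s)}\phi(y-u)}{1+\delta/\sqrt{2\pi}}.$$

This density lies in $\mathcal U_\varepsilon$ with $\varepsilon=\delta/(\delta+\sqrt{2\pi})$, and it is constant in $s$ on each interval. Every neighborhood therefore contains kernels under which a continuum of states emit identically distributed observations. The results below cover such kernels.

## 2.2 Gaussian Dynamics

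Consider the stationary model

$$x_t=Fx_{t-1}+w_t,\qquad w_t\sim\mathcal N(0,Q),\qquad s_t=Hx_t,\tag{2.4}$$

where $F$ is stable and nonsingular, $Q$ is positive definite and $H$ has full row rank. If $H$ is square, dependence on the signal is the same as dependence on the whole state.

Let $\Lambda_n$ be the set of products of $n$ eigenvalues of $F$, with repetitions allowed and $\Lambda_0=\{1\}$. We call $F$ *nonresonant* if the sets $\Lambda_n$ are pairwise disjoint. The dynamics $\theta=(F,Q,H)$ are *regular* if the chain is reversible or $F$ is nonresonant (Assumption 2).

Regular dynamics include all scalar autoregressions with $0<|F|<1$, all sums of independent ones, and all models (2.4) whose eigenvalues have a common modulus. They also include Lebesgue-almost every $\theta$. Indeed, each of the countably many possible resonances forces a nonzero symmetric polynomial in the eigenvalues to vanish, and this is a nonzero polynomial in the entries of $F$.

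**Proposition 1 (Identification with Gaussian dynamics)** *Consider two models that satisfy Assumption 1, with regular Gaussian dynamics $\theta$ and $\tilde\theta$, possibly of different state dimensions. Suppose that their kernels $\Phi$ and $\tilde\Phi$ satisfy the majority condition for the same $h$. If the two observation processes have the same law, then the two signal processes have the same law, and $\Phi_s=\tilde\Phi_s$ for almost every $s$.*

The proof combines two ideas. First, the law of the observations determines the law of the measure-valued process $W_t=\Phi_{s_t}$. For identification, one observation per date is thus as good as infinitely many. A majority vote within $W_t$ then locates $s_t$ up to a bounded error.

Second, we condition on a very large excursion of the signal at a remote date. The excursion is chosen so that its effect on the present is a prescribed shift of the mean. The effect of the bounded error dies out as the date recedes. This reveals the average of $\Phi_s$ under every shifted Gaussian law, and hence $\Phi$ itself.

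The first step works with the observable space of a hidden Markov model (van Handel, 2009). It plays the role that blocks of observations play in Alexandrovich et al. (2016). The second is a dynamic form of identification at infinity (Chamberlain, 1986).

## 2.3 Nonlinear Dynamics

Gaussianity can be dropped when the dynamics are known. Let $s_t=x_t$. Assumption 3 requires a reversible chain with a transition density and a discrete spectrum of simple nonzero eigenvalues. It also requires that each eigenfunction keep a strict sign on arbitrarily large balls.

The assumption holds for a stationary scalar diffusion sampled at unit intervals, provided that it has smooth nondegenerate coefficients, lives on an unbounded interval with inaccessible endpoints, and has a generator with discrete spectrum. In that case the eigenvalues are simple and the $n$th eigenfunction has exactly $n$ zeros, by Sturm's oscillation theorem (Weidmann, 1987, Chapter 14). Each eigenfunction therefore has a constant sign on a half-line.

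**Proposition 2 (Identification with nonlinear dynamics)** *Fix a chain that satisfies Assumption 3. Under Assumption 1, two kernels that satisfy the majority condition for the same $h$ and produce the same law of the observations agree almost everywhere under the invariant law.*

# 3 Adaptive Filters

## 3.1 A General Construction

We first discretize the data. Fix a sequence of sets that generates the Borel $\sigma$-field of $\mathbb R^p$, and code $y$ by its sequence of membership bits. Let $c_t^k$ collect the first $k$ bits of each of $y_{t-k+1},\dots,y_t$. It takes at most $2^{k^2}$ values.

Let $\xi_t$ be the target, either the signal or the state. Fix a reference probability $\nu_\xi$ on its range. Also fix refining finite partitions $\mathcal B_k$ of that range that generate the Borel sets.

A *model* $\vartheta$ consists of dynamics and an observation kernel. We write $\mathsf q_k(\vartheta)$ for the joint law of $c_t^k$ and the cell of $\mathcal B_k$ containing $\xi_t$, and $\mathsf p_k(\vartheta)$ for the law of $c_t^k$. The empirical counterpart of $\mathsf p_k$ and the lack of fit of a model are

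$$\hat{\mathsf p}_{k,t}(c)=\frac1t\sum_{u=k}^t\mathbb 1\{c_u^k=c\},\qquad D_t(\vartheta)=\sum_{k\ge1}2^{-k}\,\|\hat{\mathsf p}_{k,t}-\mathsf p_k(\vartheta)\|_2 .$$

Let $\mathcal M_1,\mathcal M_2,\dots$ be compact metrizable classes of models, each with an enumerated countable dense subset $\mathcal D_j$.

**Construction of the Adaptive Filter**

*Step 1 (Fit).* Let $j_t$ be the smallest $j\le t$ for which $\{\vartheta\in\mathcal D_j:D_t(\vartheta)<t^{-1/4}\}$ is nonempty. Call this set $\mathcal S_t$, and let $\hat\vartheta_t$ be its first element.

*Step 2 (Resolution).* Let $k_t$ be the largest $k\le t$ such that

$$\|\mathsf q_k(\vartheta)-\mathsf q_k(\hat\vartheta_t)\|_1\le 2^{-k^2-k}\quad\text{for all }\vartheta\in\mathcal S_t .$$

*Step 3 (Bayes' rule).* With $k=k_t$, report

$$\hat\lambda_t=\sum_{B\in\mathcal B_k}\mathsf q_k(\hat\vartheta_t)(B\,|\,c_t^k)\ \nu_\xi(\cdot\,|B).\tag{3.1}$$

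Any distribution that is undefined is replaced by $\nu_\xi$, and an undefined $\hat\vartheta_t$ by a fixed model.

The filter thus works at the finest resolution at which all the retained models agree. Step 1 is a minimum distance fit (Wolfowitz, 1957). Selecting the first compact class that fits is a device from the theory of discernibility (Dembo and Peres, 1994).

**Proposition 3 (From identification to adaptation)** *Suppose that every $\mathsf q_k$ is continuous on every $\mathcal M_j$. Suppose also that models in $\bigcup_j\mathcal M_j$ with the same law of the observations have the same $\mathsf q_k$ for all $k$. Then (2.1) holds under every model in $\bigcup_j\mathcal M_j$ that satisfies Assumptions 1 and 4.*

*Under such a model $\vartheta_0$, we also have $g(\hat\vartheta_t)\to g(\vartheta_0)$ in probability for every real function $g$ that is continuous on each $\mathcal M_j$ and determined by the law of the observations.*

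## 3.2 Main Results

The kernels that satisfy (2.2) can be covered by countably many compact classes, on which Propositions 1 and 2 remain valid. This leads to our main theorem.

**Theorem 1 (Adaptation with Gaussian dynamics)** *Let $\Theta$ be a countable union of compact sets of regular Gaussian dynamics, with signal dimension $d$ and any state dimensions. Under Assumption 1, there is a filter for the signal, depending only on $\Theta$ and $h$, such that*

$$\lim_{t\to\infty}\mathbb E\,\big\|\hat\lambda_t-\lambda_{cont}(\cdot|Y_t)\big\|_{TV}=0$$

*for every $\theta\in\Theta$ and every dominated kernel that satisfies the majority condition. The fitted model consistently estimates every autocovariance of the signal. If $\Theta$ is a single point, there is also an adaptive filter for the whole state.*

**Remark 1** *The reversible dynamics form a countable union of compact sets. By inner regularity of Lebesgue measure, the nonresonant dynamics contain such a union of full measure in each dimension. One filter, which knows only $h$, is therefore adaptive for all reversible dynamics and almost all other dynamics of every state dimension. Any countable list of further regular dynamics can be added.*

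**Theorem 2 (Adaptation with nonlinear dynamics)** *For a known chain that satisfies Assumption 3, and under Assumption 1, there is a filter for the state that is adaptive over all dominated kernels that satisfy the majority condition.*

The observation preceding (2.3) gives the following consequence.

**Corollary 1 (Robustness at no asymptotic cost)** *In the setting of Theorem 1 or 2, let the nominal density $f$ have tight errors. Then the same filter is adaptive over all dominated kernels with $\sup_s\|\Phi_s-f_s\|_{TV}<1/2$. These include the clean model and every $\mathcal U_\varepsilon$ with $\varepsilon<1/2$.*

The filter uses neither $f$ nor $\varepsilon$. If the outliers carry information about the state, it eventually extracts that information too.

## 3.3 Limits of Adaptation

**Proposition 4 (Sharpness)** *Let the Gaussian dynamics (2.4) be known, and let $f(\cdot|s)$ be a strictly positive Lebesgue density for every $s$.*

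*(i) No filter is adaptive over $\mathcal U_{1/2}$.*

*(ii) There is $\kappa>0$, depending only on the dynamics, such that for every $\varepsilon\in(0,1)$, every filter and every $t$,*

$$\sup_{\Phi\in\mathcal U_\varepsilon}\mathbb E\,\big\|\hat\lambda_t-\lambda_{cont}(\cdot|Y_t)\big\|_{TV}\ge\kappa\,\varepsilon .$$

*(iii) If $F=0$ instead, no filter is adaptive over $\mathcal U_\varepsilon$ for any $\varepsilon>0$.*

For regular dynamics and a positive density with tight errors, part (i) and Corollary 1 place the breakdown point of adaptation at exactly one half. Part (ii) shows that the pointwise convergence in Theorem 1 cannot be made uniform. At each date some contamination has not yet been learned, although each fixed contamination is learned in the end. Part (iii) shows that serial dependence of the state is essential.

# 4 Applications

## 4.1 Markov-Switching Multifractal Model

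In the multifractal model of Calvet and Fisher (2001), as specified by CCR, the state can be written $x_t\in\{-1,1\}^{\bar k}$. The components are independent. At each date, component $l$ is redrawn uniformly with probability $\gamma_l=1-(1-\gamma_1)^{b^{l-1}}$. The nominal observation law is

$$f_x=\mathcal N\Big(0,\ \bar\sigma^2\prod_{l=1}^{\bar k}[1+(m_0-1)x_l]\Big).$$

The state space is bounded, so there are no large excursions and the threshold is different. Let

$$\Delta=\|\mathcal N(0,m_0)-\mathcal N(0,2-m_0)\|_{TV}.$$

**Proposition 5 (Exact threshold for the multifractal model)** *Let the parameters be known, with $1<m_0<2$, $0<\gamma_1<1$ and $b\ge2$. Under Assumption 1 with $s_t=x_t$, an adaptive filter over $\mathcal U_\varepsilon$ exists if and only if*

$$\varepsilon\le\frac{\Delta}{1+\Delta}.$$

The threshold does not depend on $\bar k$. For the values $m_0=1.5$ and $b=2$ used by CCR, it is about 20.6%. The proof adapts the Fourier argument for scenery reconstruction of Matzinger and Lember (2006) and Finucane, Tamuz and Yaari (2014).

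## 4.2 Linear Gaussian State-Space Model

Let $y_t=Hx_t+u_t$ with Gaussian noise $u_t$ and regular dynamics. The errors are tight for $h(y)=y$. On clean data, the adaptive filter merges with the Kalman filter. Under each kernel in $\mathcal U_\varepsilon$ with $\varepsilon<1/2$, it merges with the exact nonlinear filter (1.1).

The bivariate example of CCR has $F=0.9I$, $Q=I$ and an invertible $H$. It is reversible, so the result applies, and the contamination may depend on the whole state.

## 4.3 Stochastic Volatility

Consider the model with $m$ independent stationary factors

$$y_t=e^{(\alpha+s_t)/2}\epsilon_t,\qquad s_t=\sum_{i=1}^m x_{t,i},\qquad x_{t,i}=b_ix_{t-1,i}+\sigma_iu_{t,i}.\tag{4.1}$$

The noises are independent standard normals, $\sigma_i>0$, and $-1<b_1<\dots<b_m<1$ are nonzero. The case $m=1$ is the model of CCR. The errors are tight for $h(y)=\log y^2$.

**Corollary 2 (Zero asymptotic bias and consistent model selection)** *Let $m$ and all parameters in (4.1) be unknown. Under Assumption 1, replace the observation law by any dominated kernel that satisfies the majority condition, for instance one in $\mathcal U_\varepsilon$ with $\varepsilon<1/2$. A single procedure filters $s_t$ adaptively, selects $m$ correctly with probability tending to one, and consistently estimates every $b_i$ and $\sigma_i$.*

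The level $\alpha$ is necessarily excluded. For two nearby levels, the normalized maximum of the two nominal densities is a small contamination of both.

Theorem 2 covers non-Gaussian volatility with known dynamics. Let $y_t=\sqrt{v_t}\,\epsilon_t$, where $v_t$ is a stationary square-root diffusion independent of the noise, and take $x_t=\log v_t$. The eigenvalues are the powers of a number in $(0,1)$. The eigenfunctions are Laguerre polynomials in $v$, which have a constant sign for large $v$. Hence Assumption 3 holds.

# 5 Conclusion

For regular Gaussian dynamics, and for a class of known nonlinear dynamics, the exact filter under contamination can be learned from the contaminated data. It suffices that the contamination be memoryless and time-invariant, and that a majority of the readings be roughly right. In this setting, robustness has no long-run cost in efficiency.

Several questions remain. We do not know whether Proposition 1 holds for dynamics that are both irreversible and resonant. We have not treated contamination that depends on past observations, or on state components outside the signal. Finally, the filter (3.1) proves that adaptation is possible but is not a practical algorithm. By Proposition 4(ii), uniform rates will require restrictions on the outlier distribution.

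# A General Assumptions

Let $\pi$ be the invariant law of the chain. Its transition operator on $L^2(\pi)$ is $Pv(x)=\mathbb E[v(x_1)|x_0=x]$.

**Assumption 1 (Observations)** *The chain $(x_t)_{t\in\mathbb Z}$ is stationary, and $s_t$ is a fixed function of $x_t$. Given the chain, the $y_t$ are independent, and $y_t$ has law $\Phi_{s_t}$ for a probability kernel $\Phi$ that does not depend on $t$.*

**Assumption 2 (Regular Gaussian dynamics)** *The chain follows (2.4) with independent innovations. All eigenvalues of $F$ have modulus in $(0,1)$, the matrix $Q$ is positive definite, and $H$ has full row rank. Either $F\Sigma$ is symmetric, where $\Sigma=\mathrm{Cov}(x_t)$ (the reversible case), or $F$ is nonresonant.*

**Assumption 3 (Nonlinear dynamics)** *We have $s_t=x_t\in\mathbb R^d$, and the chain has a transition density with respect to $\pi$. The space $L^2(\pi)$ has an orthonormal basis of real eigenfunctions $\varphi_0=1,\varphi_1,\dots$ of $P$. The eigenvalues $\mu_k$ are real and distinct, tend to zero, and satisfy $0<|\mu_k|<1$ for $k\ge1$. For every $k$ and $R$, there is a ball of radius $R$, centered in the support of $\pi$, on which $\varphi_k$ or $-\varphi_k$ is strictly positive $\pi$-almost everywhere.*

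The last assumption is used only in Proposition 3. It is verified in each application.

**Assumption 4 (Data-generating model)** *The kernel $\Phi$ is dominated. The law of $\xi_t$ given $x_{t-1}$ is absolutely continuous with respect to $\nu_\xi$. The norm $\beta$ of $P$ on the centered functions in $L^2(\pi)$ is less than one.*

# B Proofs

## Preliminaries

Let $\nu$ be the standard Gaussian law on $\mathbb R^d$ under Assumption 2, and let $\nu=\pi$ otherwise. Among the sets used to code $y$, we include all the sets

$$A_{z,j}=\{y:|h(y)-z|\le j\},\qquad z\in\mathbb Z^d,\ j\in\mathbb N .$$

Let $\Omega$ be the closure of the set of codes in $\{0,1\}^{\mathbb N}$. Coding loses no information, so we regard observations as points of the compact space $\Omega$.

A *cylinder* is a subset of $\Omega$ determined by finitely many bits. It is both open and closed. We identify $A_{z,j}$ with the cylinder on which its bit equals one. Every nonempty cylinder contains a code, so inclusion and disjointness among the $A_{z,j}$ are the same in $\Omega$ as in $\mathbb R^p$.

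Let $\mathcal K$ be the set of probability kernels from $\mathbb R^d$ to $\Omega$, modulo $\nu$-null sets. For $j\ge2$, let $\mathcal K_j$ consist of those that satisfy, for every $z\in\mathbb Z^d$,

$$\Phi_s(A_{z,j})\ge\tfrac12+\tfrac1j\qquad\text{for $\nu$-almost every $s$ with }|s-z|\le1.\tag{B.1}$$

These classes increase with $j$, and every kernel that satisfies (2.2) belongs to one of them. We prove Propositions 1 and 2 for all kernels in $\bigcup_j\mathcal K_j$.

**Lemma 1 (Compactness)** *The set $\mathcal K$ has a compact metrizable topology in which each $\mathcal K_j$ is closed. If $\Phi^n\to\Phi$ and $g_n\to g$ in $L^1(\nu^{\otimes k})$, then for all cylinders $A_1,\dots,A_k$,*

$$\int g_n\prod_{i=1}^k\Phi^n_{s_i}(A_i)\,d\nu^{\otimes k}\longrightarrow\int g\prod_{i=1}^k\Phi_{s_i}(A_i)\,d\nu^{\otimes k}.\tag{B.2}$$

**Proof.** Identify $\Phi$ with the probability measure $\nu(ds)\Phi_s(d\omega)$. The probability measures on $\mathbb R^d\times\Omega$ with first marginal $\nu$ form a tight and weakly closed set, which is therefore compact and metrizable.

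Weak convergence gives (B.2) when $g_n=g$ is a product of bounded continuous functions of the separate arguments. Linear combinations of such products are dense in $L^1(\nu^{\otimes k})$, and the kernels are bounded by one, so (B.2) holds in general. The case $k=1$, with $g$ an indicator, shows that (B.1) passes to the limit. □

**Lemma 2 (Majority vote)** *For each $j$ there is a measurable map $\hat s$ from the probability measures on $\Omega$ to $\mathbb Z^d$ such that, for every $\Phi\in\mathcal K_j$,*

$$|\hat s(\Phi_s)-s|\le r:=2j+1\qquad\text{for $\nu$-almost every }s.$$

**Proof.** Enumerate $\mathbb Z^d$. Let $\hat s(w)$ be the first $z$ with $w(A_{z,j})>1/2$, or $0$ if there is none. Given $s$, choose $z\in\mathbb Z^d$ with $|s-z|\le1$. For almost every $s$, both $A_{z,j}$ and $A_{\hat s(\Phi_s),j}$ have $\Phi_s$-probability greater than $1/2$. They therefore intersect, so $|\hat s(\Phi_s)-z|\le2j$. □

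We now work with complex Hilbert spaces. Say that a compact operator *splits* if the space is an orthogonal sum of finite-dimensional invariant subspaces, called blocks, whose spectra are pairwise disjoint and do not contain zero. An injective compact self-adjoint operator splits into its eigenspaces. Recall that $W_t=\Phi_{s_t}$.

**Lemma 3 (Replication)**

*(a) Let $V$ be the closed span in $L^2(\pi)$ of the functions $\mathbb P(y_0\in A_0,\dots,y_n\in A_n\,|\,x_0)$, where $n\ge0$ and the $A_i$ are cylinders. If $P$ splits, then $V$ contains $\mathbb E[G(W_0,\dots,W_n)|x_0]$ for every $n$ and every bounded measurable $G$.*

*(b) If two models have the same law of the observations and $P\oplus\tilde P$ splits, then $(W_t)$ and $(\tilde W_t)$ have the same law.*

**Proof.** We first show that if $R$ splits and $U$ is a closed $R$-invariant subspace, then

$$\overline{RU}=U.\tag{B.3}$$

For large $|z|$, the Neumann series shows that $(z-R)^{-1}U\subset U$. The resolvent set of a compact operator is connected, so this inclusion extends to all of it by analytic continuation. Hence the Riesz projection associated with the spectrum of a block preserves $U$. That projection is the identity on the block and zero on the other blocks, so it is the orthogonal projection onto the block. It follows that $U$ is the orthogonal sum of its intersections with the blocks. Each intersection is finite-dimensional and invariant, and $R$ is injective on it, so $R$ maps it onto itself. This proves (B.3).

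(a) Let $M_A$ be multiplication by $W_0(A)$, viewed as a function of $x_0$. The generators of $V$ are

$$M_{A_0}PM_{A_1}\cdots PM_{A_n}1.\tag{B.4}$$

Since $M_\Omega$ is the identity, $V$ contains $1$ and is invariant under $P$ and under each $M_AP$. By (B.3),

$$M_AV=M_A\overline{PV}\subset\overline{M_APV}\subset V.$$

So $V$ still contains (B.4) when each $M_{A_i}$ is replaced by a product $\prod_lM_{A_{il}}$. The resulting function is

$$\mathbb E\Big[\prod_{i=0}^n\prod_lW_i(A_{il})\ \Big|\ x_0\Big].\tag{B.5}$$

By the Stone-Weierstrass theorem, these monomials span a dense subspace of the continuous functions of $n+1$ probability measures on $\Omega$. They therefore span a dense subspace of $L^2$ under the law of $(W_0,\dots,W_n)$, and (a) follows.

(b) Repeat the argument in $L^2(\pi)\oplus L^2(\tilde\pi)$, with the operators $P\oplus\tilde P$ and $M_A\oplus\tilde M_A$ and the initial vector $(1,1)$. Equality of the observation laws says that all the generators are orthogonal to $(1,-1)$. So is their closed span, which contains the pairs of functions (B.5). Every monomial thus has the same expectation in the two models, and the laws agree. □

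**Lemma 4 (Remote excursions)** *For each $n$, let $(\zeta,Z_n)$ be centered and jointly Gaussian. Suppose that $C=\mathrm{Cov}(\zeta)$ and $\Gamma=\mathrm{Cov}(Z_n)$ are nonsingular and do not depend on $n$, and that $K_n=\mathrm{Cov}(\zeta,Z_n)\Gamma^{-1}\to0$. Let $\hat Z_n$ be a function of $Z_n$ with $|\hat Z_n-Z_n|\le r$ almost surely. Suppose that $K_nz_n=\eta$ for all $n$, and let*

$$E_n=\{|\hat Z_n-z_n|\le r+1\}.$$

*Then $\mathbb P(E_n)>0$, and for every $v\in L^2(\mathcal N(0,C))$,*

$$\mathbb E[v(\zeta)\,|\,E_n]\longrightarrow\int v\,d\mathcal N(\eta,C).\tag{B.6}$$

*If the right-hand side vanishes for every $\eta$, then $v=0$.*

**Proof.** Up to null sets,

$$\{|Z_n-z_n|\le1\}\subset E_n\subset\{|Z_n-z_n|\le2r+1\}.$$

The first inclusion gives $\mathbb P(E_n)>0$. Given $Z_n$, the law of $\zeta$ is $\mathcal N(K_nZ_n,C_n)$, where $C_n=C-K_n\Gamma K_n^\top$. Since $E_n$ is $Z_n$-measurable, the law of $\zeta$ given $E_n$ is a mixture of these Gaussians. By the second inclusion, their means converge uniformly to $\eta$. Also $C_n\le C$ and $C_n\to C$.

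For large $n$, their densities with respect to $\mathcal N(0,C)$ are therefore bounded by $ce^{c|x|}$ for a constant $c$. The density of the mixture converges pointwise to that of $\mathcal N(\eta,C)$, and dominated convergence gives (B.6). The last claim follows from the uniqueness of Laplace transforms. □

## Proof of Proposition 1

Choose $j$ such that both kernels lie in $\mathcal K_j$, and take $\hat s$ and $r$ from Lemma 2.

*Step 1: Reduction to minimal models.* The conclusion concerns only the signals and the kernels, so we may change the state in each model. After a linear change of coordinates, $\Sigma=I$. Then $FF^\top=I-Q$, so the operator norm satisfies $\|F\|<1$, and reversibility means $F=F^\top$. The time-reversed chain has matrix $F^\top$ and is again regular.

Let $\mathcal O$ be the span of the columns of $(F^\top)^iH^\top$, $i\ge0$. Suppose that it is a proper subspace, and let the columns of $B$ be an orthonormal basis of it. Since $\mathcal O$ is $F^\top$-invariant, $B^\top F=F_1B^\top$ with $F_1=B^\top FB$. Hence $B^\top x_t$ is an autoregression with matrix $F_1$ and positive definite noise covariance, and $s_t=(HB)B^\top x_t$. The eigenvalues of $F_1$ are eigenvalues of $F$, and $F_1$ is symmetric if $F$ is. The smaller model is thus regular.

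The same reduction applies in reversed time. After finitely many reductions, we may assume that both matrices

$$[H^\top,F^\top H^\top,\dots,(F^\top)^{m-1}H^\top],\qquad[H^\top,FH^\top,\dots,F^{m-1}H^\top]\tag{B.7}$$

have rank $m$, the dimension of the state.

*Step 2: Each transition operator splits.* We use the Wiener chaos decomposition (Janson, 1997, Chapters 2 and 4). The space $L^2(\pi)$ is the orthogonal sum of the finite-dimensional spaces $\mathcal H_n$ spanned by the Hermite polynomials of total degree $n$. The operator $P$ preserves $\mathcal H_n$ and acts there as the $n$th symmetric tensor power of $F^\top$. On $\mathcal H_n$ it therefore has norm at most $\|F\|^n$ and spectrum $\Lambda_n$.

Thus $P$ is compact and injective, and its set of eigenvalues is $\Lambda=\bigcup_n\Lambda_n$. It splits into the $\mathcal H_n$ if $F$ is nonresonant, and into its eigenspaces if the chain is reversible.

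*Step 3: The space $V$ of Lemma 3 is all of $L^2(\pi)$.* Put

$$Z_n=(s_n,\dots,s_{n+m-1}),\qquad\hat Z_n=(\hat s(W_n),\dots,\hat s(W_{n+m-1})).$$

The covariance $\Gamma$ of $Z_n$ is nonsingular because $HQH^\top$ is. By Lemma 2, $\hat Z_n$ is a function of $Z_n$ within distance $r$ of it. If $O$ denotes the first matrix in (B.7), then

$$K_n=\mathrm{Cov}(x_0,Z_n)\Gamma^{-1}=(F^\top)^nO\,\Gamma^{-1}.$$

This matrix tends to zero, and it is surjective because $F$ is nonsingular. Lemma 4 therefore applies with $\zeta=x_0$ and any $\eta\in\mathbb R^m$.

Let $v$ be orthogonal to $V$. The event $E_n$ depends only on $W_n,\dots,W_{n+m-1}$, so Lemma 3(a) gives $\mathbb E[v(x_0)|E_n]=0$. By Lemma 4, $v=0$.

The same argument applies to the reversed chain, by the second rank condition in (B.7). So the functions $\mathbb P(y_0\in A_0,\dots,y_{-n}\in A_n|x_0)$ also span a dense subspace of $L^2(\pi)$.

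*Step 4: The observations determine $\Lambda$.* Let $a$ be a finite intersection of events $\{y_t\in A\}$, with $A$ a cylinder and $t\le0$. Let $b$ be such an intersection with $t\ge0$. Put $v_a=\mathbb P(a|x_0)$ and $v_b=\mathbb P(b|x_0)$. For $n\ge1$, the probability that $a$ occurs and that $b$ occurs with a delay of $n$ dates is $\langle P^nv_b,v_a\rangle$. The law of the observations therefore determines

$$\sum_{n\ge1}z^{-n-1}\langle P^nv_b,v_a\rangle=\langle(z-P)^{-1}v_b,v_a\rangle-z^{-1}\langle v_b,v_a\rangle,\qquad|z|>1,$$

and hence its meromorphic continuation to $\mathbb C\setminus\{0\}$. The residue at $\mu\neq0$ is $\langle\Pi_\mu v_b,v_a\rangle$, where $\Pi_\mu$ is the Riesz projection of $P$ at $\mu$. By Step 3, some such residue is nonzero if and only if $\Pi_\mu\ne0$, that is, $\mu\in\Lambda$. Consequently $\Lambda=\tilde\Lambda$.

*Step 5: The operator $P\oplus\tilde P$ splits.* There are three cases.

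- If both chains are reversible, the operator is compact, self-adjoint and injective.
- Suppose that $F$ is nonresonant and the other chain is reversible. The disjoint finite sets $\Lambda_n$ cover $\tilde\Lambda$. Take as the $n$th block the sum of $\mathcal H_n$ and the eigenspaces of $\tilde P$ with eigenvalues in $\Lambda_n$. The case with the roles exchanged is the same.
- Suppose that both matrices are nonresonant. Then $\Lambda_1$ is exactly the set of elements of $\Lambda\setminus\{1\}$ that are not products of two elements of $\Lambda\setminus\{1\}$, and likewise for $\tilde\Lambda_1$. Hence $\Lambda_1=\tilde\Lambda_1$, and so $\Lambda_n=\tilde\Lambda_n$ for all $n$. Take the blocks $\mathcal H_n\oplus\tilde{\mathcal H}_n$.

By Lemma 3(b), the processes $(W_t)$ and $(\tilde W_t)$ have the same law.

*Step 6: The signals have the same law.* Let $L=\sum_tu_t^\top s_t$ be a finite linear combination, and let $\tilde L$ be its counterpart in the second model. By Lemma 2, they lie within a constant $c$ of $\sum_tu_t^\top\hat s(W_t)$ and $\sum_tu_t^\top\hat s(\tilde W_t)$ respectively. These two sums have the same law. Comparing logarithms of moment generating functions gives

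$$\tfrac12\tau^2\,|\mathrm{Var}(L)-\mathrm{Var}(\tilde L)|\le2c\tau\qquad\text{for all }\tau>0.$$

The variances are therefore equal. Both signals are centered Gaussian processes, so their laws agree.

*Step 7: The kernels agree.* Define $Z_n$ and $\hat Z_n$ in both models with the window length $m$ of the first. By Step 6, the covariance $C$ of $s_0$ is the same in both. So is the matrix $\mathrm{Cov}(s_0,Z_n)\Gamma^{-1}=HK_n$, which is surjective and tends to zero.

Given $\eta\in\mathbb R^d$, choose $z_n$ with $HK_nz_n=\eta$. The event $E_n$ is defined by the same function of the $W$-process in both models. By Step 5, $\mathbb E[W_0(A)|E_n]$ is the same in both, for every cylinder $A$. Applying Lemma 4 with $\zeta=s_0$ in each model, we get

$$\int[\Phi_s(A)-\tilde\Phi_s(A)]\,d\mathcal N(\eta,C)(s)=0\qquad\text{for all }\eta .$$

Hence $\Phi_s(A)=\tilde\Phi_s(A)$ almost everywhere. The cylinders are countable and determine measures on $\Omega$, so $\Phi_s=\tilde\Phi_s$ almost everywhere. □

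## Proof of Proposition 2

Take $j$, $\hat s$ and $r$ as in the previous proof. The operator $P\oplus P$ is compact, self-adjoint and injective. By Lemma 3(b), $(W_t)$ and $(\tilde W_t)$ have the same law.

For a bounded measurable real function $a$ of a probability measure, put

$$a_k=\mathbb E[a(W_0)\varphi_k(x_0)],\qquad\tilde a_k=\mathbb E[a(\tilde W_0)\varphi_k(x_0)].$$

For two such functions $a$ and $b$, and all $n\ge0$,

$$\sum_k\mu_k^na_kb_k=\mathbb E[a(W_0)b(W_n)]=\sum_k\mu_k^n\tilde a_k\tilde b_k.$$

The coefficients are absolutely summable, and a finite signed measure on $[-1,1]$ is determined by its moments. Since the $\mu_k$ are distinct,

$$a_kb_k=\tilde a_k\tilde b_k\qquad\text{for every }k.\tag{B.8}$$

Fix $k$. Choose a ball of radius $2r+1$, with center $z$ in the support of $\pi$, on which $\varphi_k$ has a strict sign. Take $a(w)=\mathbb 1\{|\hat s(w)-z|\le r+1\}$. By Lemma 2, both $a(\Phi_x)$ and $a(\tilde\Phi_x)$ equal one for almost every $x$ with $|x-z|\le1$, and both vanish almost everywhere outside the ball. So $a_k$ and $\tilde a_k$ are nonzero and have the same sign.

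Taking $b=a$ in (B.8) gives $a_k=\tilde a_k$. It follows that $b_k=\tilde b_k$ for every $b$. As $k$ was arbitrary, $b(\Phi_x)=b(\tilde\Phi_x)$ almost everywhere. The choices $b(w)=w(A)$, with $A$ a cylinder, complete the proof. □

## Proof of Proposition 3

Let $\vartheta_0$ be the true model, and write $\mathsf p_k=\mathsf p_k(\vartheta_0)$ and $\mathsf q_k=\mathsf q_k(\vartheta_0)$.

*Sampling error.* The sum over $c$ of the covariances between $\mathbb 1\{c_u^k=c\}$ and $\mathbb 1\{c_{u+n}^k=c\}$ is at most one in absolute value. For $n\ge k$ it is at most $\beta^{n-k+1}$, as one sees by conditioning on $x_u$ and $x_{u+n-k+1}$. The bias of $\hat{\mathsf p}_{k,t}$ has norm at most $\min(1,k/t)$. Therefore

$$\mathbb E\|\hat{\mathsf p}_{k,t}-\mathsf p_k\|_2^2\le\frac1t\Big(3k+\frac2{1-\beta}\Big).$$

By Minkowski's inequality, $\mathbb E D_t(\vartheta_0)^2=O(1/t)$. The event $G_t=\{D_t(\vartheta_0)<t^{-1/4}\}$ thus has probability tending to one.

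*The fitted model.* Put $D(\vartheta)=\sum_k2^{-k}\|\mathsf p_k(\vartheta)-\mathsf p_k\|_2$. Both $D$ and $D_t$ are continuous on each $\mathcal M_j$, and $D$ vanishes exactly at the models with the true observation law. Let $j^*$ be the first index for which $\mathcal M_{j^*}$ contains a zero $\vartheta^*$ of $D$. By compactness, $D$ is bounded away from zero on the earlier classes.

On $G_t$, every $\vartheta$ with $D_t(\vartheta)<t^{-1/4}$ satisfies $D(\vartheta)<2t^{-1/4}$. Also $D_t(\vartheta^*)=D_t(\vartheta_0)<t^{-1/4}$. So for all $t$ beyond a nonrandom bound, on $G_t$, we have $j_t=j^*$ and $\vartheta^*$ lies in the closure of $\mathcal S_t$.

If $g$ is continuous and determined by the observation law, compactness gives

$$\sup\{|g(\vartheta)-g(\vartheta_0)|:\ \vartheta\in\mathcal M_{j^*},\ D(\vartheta)\le2t^{-1/4}\}\longrightarrow0 .$$

This proves the second claim. Now apply it to the coordinates of $\mathsf q_K$, for a fixed $K$. For large $t$, on $G_t$, we obtain

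$$k_t\ge K,\qquad\|\mathsf q_{k_t}(\hat\vartheta_t)-\mathsf q_{k_t}\|_1\le2^{-k_t^2-k_t}.\tag{B.9}$$

The second inequality holds because the bound in Step 2 of the construction extends by continuity to $\vartheta^*$.

*Discretization error.* Let $\lambda_t^\infty$ be the true law of $\xi_t$ given all $y_u$ with $-\infty<u\le t$. Let $\lambda^k_t$ be the distribution (3.1) computed at resolution $k$ from the true $\mathsf q_k$. By Assumption 4 and Bayes' rule, $\lambda_0^\infty$ has a jointly measurable density $L$ with respect to $\nu_\xi$.

Consider the product of $\nu_\xi$ and the law of $(y_u)_{u\le0}$. Under this measure, the density of $\lambda_0^k$ is the conditional expectation of $L$ given $c_0^k$ and the cell in $\mathcal B_k$. By the martingale convergence theorem, it converges to $L$ almost everywhere. The theorems of Fubini and Scheffé then give $\|\lambda_0^k-\lambda_0^\infty\|_{TV}\to0$ almost surely. Hence

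$$e_K:=\mathbb E\sup_{k\ge K}\|\lambda_t^k-\lambda_t^\infty\|_{TV}\longrightarrow0\qquad(K\to\infty),$$

and $e_K$ does not depend on $t$. Conditioning instead on the target and on $y_{1-t},\dots,y_0$, and using stationarity, gives

$$\mathbb E\|\lambda_{cont}(\cdot|Y_t)-\lambda_t^\infty\|_{TV}\longrightarrow0.\tag{B.10}$$

*Conclusion.* If $\|\mathsf q'-\mathsf q_k\|_1\le\delta$, the two conditional laws given $c$ are within $\delta/\mathsf p_k(c)$ in total variation. If $\mathsf q'$ gives $c$ no mass, this bound is at least one, so it holds for any default choice. Moreover, $\mathbb E[1/\mathsf p_k(c_t^k)]\le2^{k^2}$. We bound the term at the random index $k_t$ by the sum over $k\ge K$, which requires no independence between the fit and the current window. For large $t$, (B.9) gives

$$\mathbb E\|\hat\lambda_t-\lambda_t^\infty\|_{TV}\le\mathbb P(G_t^c)+\sum_{k\ge K}2^{-k}+e_K .$$

Let $t\to\infty$, then $K\to\infty$, and use (B.10). □

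## Proof of Theorems 1 and 2

For Theorem 1, write $\Theta=\bigcup_i\Theta_i$, where each $\Theta_i$ is compact and has a fixed state dimension. Enumerate the nonempty sets $\Theta_i\times\mathcal K_j$ as $\mathcal M_1,\mathcal M_2,\dots$. They are compact by Lemma 1. Let $\nu_\xi$ be standard Gaussian.

The vector $(s_{1-k},\dots,s_0)$ is Gaussian, with a nonsingular covariance that is continuous in $\theta$. By Scheffé's theorem, its density with respect to $\nu^{\otimes k}$ is continuous in $\theta$ in $L^1$. Each coordinate of $\mathsf q_k$ is an integral of the form (B.2), where $g$ is this density multiplied by $\mathbb 1\{s_0\in B\}$. So $\mathsf q_k$ is continuous. When $\theta$ is known and the target is the state, we multiply by $\mathbb P(x_0\in B|s_{1-k},\dots,s_0)$ instead.

Proposition 1, as proved for $\bigcup_j\mathcal K_j$, shows that the observation law determines each $\mathsf q_k$ and each autocovariance of the signal. The autocovariances are continuous in $\theta$. Assumption 4 holds because $Q$ is positive definite and, by Step 2 of the proof of Proposition 1, $\beta\le\|F\|<1$ in coordinates with $\Sigma=I$. Proposition 3 now gives Theorem 1.

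For Theorem 2, take the classes $\mathcal K_j$ and $\nu_\xi=\pi$. The transition density gives $(x_{1-k},\dots,x_0)$ a density with respect to $\pi^{\otimes k}$, so $\mathsf q_k$ is continuous by (B.2). Also $\beta=\max_{k\ge1}|\mu_k|<1$. Propositions 2 and 3 give the result. □

## Proof of Proposition 4

Suppose that two kernels $\Phi^\pm$ give the same observation law, and let $\lambda_t^\pm$ be their exact filters. For any filter,

$$\mathbb E\|\hat\lambda_t-\lambda_t^+\|_{TV}+\mathbb E\|\hat\lambda_t-\lambda_t^-\|_{TV}\ \ge\ \mathbb E\|\lambda_t^+-\lambda_t^-\|_{TV}\ \ge\ \mathbb E\|\Phi^+_{s_0}-\Phi^-_{s_0}\|_{TV}.\tag{B.11}$$

Indeed, the middle term is the distance between the two laws of $(s_t,Y_t)$, and the last is the distance between the two laws of $(s_t,y_t)$. If the last term is positive, no filter is adaptive for both kernels.

Below, $\mathrm{sg}(s)\in\{-1,1\}$ is the sign of the first coordinate of $s$, chosen arbitrarily when it is zero. We write $\delta_1$ and $\delta_{-1}$ for point masses at two distinct observations.

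(i) Let $\omega(s)=\frac12\int\min[f(y|s),f(y|{-s})]\,dy>0$, and define

$$\Phi_s^\pm=\tfrac12\max(f_s,f_{-s})+\omega(s)\,\delta_{\pm\mathrm{sg}(s)}.$$

These are probability kernels in $\mathcal U_{1/2}$, and $\Phi^-_s=\Phi^+_{-s}$ almost everywhere. The processes $(s_t)$ and $(-s_t)$ have the same law, so the observation laws agree. The last term of (B.11) equals $\mathbb E\,\omega(s_0)>0$.

(ii) Fix $2N$ distinct observations, labeled $(i,\pm1)$ for $i\le N$, and a vector $e\in\{-1,1\}^N$. Under $\Phi^e$, the observation is clean with probability $1-\varepsilon$. Otherwise an index $i$ is drawn uniformly and the observation is $(i,e_i\,\mathrm{sg}(s))$. After an outlier, the exact filter is concentrated on the half-space with the true sign. The error of $\hat\lambda_t$ is then at least the mass it puts on the other half-space.

Draw $e$ uniformly at random. Let $J$ be the event that $y_t$ is an outlier whose index has not appeared in $Y_{t-1}$. This event is independent of the chain and has probability at least $\varepsilon(1-t/N)$. On $J$, the sign of $s_t$ is masked by a fresh uniform sign. Its law given $(x_{t-1},Y_t)$ is therefore its law given $x_{t-1}$. The expected error, averaged over $e$, is thus at least $\mathbb P(J)\kappa$, where

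$$\kappa=\mathbb E\min_{u=\pm1}\mathbb P[\mathrm{sg}(s_1)=u\,|\,x_0]>0 .$$

Some $e$ attains at least this average. Let $N\to\infty$.

(iii) Take $\Phi^\pm_s=(1-\varepsilon)f_s+\varepsilon\,\delta_{\pm\mathrm{sg}(s)}$. When $F=0$, the observations are independent and have the same marginal law under both kernels. The last term of (B.11) equals $\varepsilon$. □

## Proof of Proposition 5

For $S\subset\{1,\dots,\bar k\}$, the character $\chi_S(x)=\prod_{l\in S}x_l$ is an eigenfunction of $P$, with eigenvalue

$$\mu_S=(1-\gamma_1)^{\sum_{l\in S}b^{l-1}}.$$

These eigenvalues are positive, and they are distinct because $b\ge2$. Expand $\Phi_x=\sum_T\chi_T(x)\Psi_T$, where the $\Psi_T$ are signed measures on $\Omega$.

*Identification up to a flip.* At dates separated by gaps $n_1,\dots,n_k\ge1$, the joint law of the observations is

$$\sum_{T_0\triangle\cdots\triangle T_k=\emptyset}\ \prod_{i=1}^k\mu_{S_i}^{n_i}\ \ \Psi_{T_0}\otimes\cdots\otimes\Psi_{T_k},\qquad S_i=T_i\triangle\cdots\triangle T_k .$$

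The terms correspond one-to-one to the tuples $(S_1,\dots,S_k)$. Inverting a Vandermonde matrix in each $n_i$ shows that the observation law determines each tensor product in the sum.

Let $\tilde\Phi$ give the same observation law as $\Phi$. The case $k=1$ yields $\tilde\Psi_T=e_T\Psi_T$ with $e_T=\pm1$. The general case shows that $\prod_ie_{T_i}=1$ whenever all the $\Psi_{T_i}$ are nonzero and $T_0\triangle\cdots\triangle T_k=\emptyset$. So $e$ extends from $\{T:\Psi_T\ne0\}$ to a character of the subgroup that this set generates, and then to the whole group of subsets. Thus $e_T=\chi_T(a)$ on that set, for some $a\in\{-1,1\}^{\bar k}$. Hence $\tilde\Phi_x=\Phi_{ax}$, with coordinatewise multiplication.

*Sufficiency.* Let $\varepsilon\le\Delta/(1+\Delta)$, so that $(1-\varepsilon)(1+\Delta)\ge1$. The kernels in $\mathcal K$ with $\Phi_x\ge(1-\varepsilon)f_x$ for all $x$ form a closed set, since the inequality can be checked on cylinders. If $\Phi$ and $\tilde\Phi$ both belong to it, then

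$$\tilde\Phi_x\ge(1-\varepsilon)\max(f_x,f_{ax}).\tag{B.12}$$

The right-hand side has mass $(1-\varepsilon)(1+\|f_x-f_{ax}\|_{TV})$. The distance between two centered normal laws is a strictly increasing function of the ratio of the larger variance to the smaller.

If $a$ flips two or more coordinates, this distance exceeds $\Delta$ at $x=(1,\dots,1)$. The mass then exceeds one, which is impossible. If $a$ flips exactly one coordinate, the distance equals $\Delta$ for every $x$, so (B.12) must be an equality. Then $\tilde\Phi$ is invariant under $a$. In every possible case, therefore, $\tilde\Phi=\Phi$. Continuity of $\mathsf q_k$ follows from (B.2), and Assumption 4 holds with $\nu_\xi$ uniform and $\beta=1-\gamma_1$. Proposition 3 applies.

*Necessity.* If $\varepsilon>\Delta/(1+\Delta)$, then $\omega=1-(1-\varepsilon)(1+\Delta)>0$. Let $a$ flip the first coordinate, and set

$$\Phi^\pm_x=(1-\varepsilon)\max(f_x,f_{ax})+\omega\,\delta_{\pm x_1}.$$

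Both kernels lie in $\mathcal U_\varepsilon$, and $\Phi^-_x=\Phi^+_{ax}$. The flip preserves the law of the chain, so the observation laws agree. The last term of (B.11) equals $\omega>0$. □

## Proof of Corollary 2

The dynamics in (4.1) are reversible. For each $m$, the parameters $(b_i,\sigma_i)_{i\le m}$ range over an open set, which is a countable union of compact sets. Theorem 1 therefore gives an adaptive filter.

By Proposition 1, the observation law determines

$$\mathrm{Cov}(s_0,s_n)=\sum_{i=1}^m\frac{\sigma_i^2}{1-b_i^2}\,b_i^n,\qquad n\ge0.$$

These are the moments of a positive measure on $(-1,1)$ with exactly $m$ atoms. They determine $m$ and the ordered pairs $(b_i,\sigma_i)$. Set $b_i=\sigma_i=0$ for $i>m$. Then $m$, $b_i$ and $\sigma_i$ are continuous on each class $\mathcal M_j$, and the second part of Proposition 3 applies. □

# References

Alexandrovich, G., Holzmann, H., and A. Leister (2016). Nonparametric Identification and Maximum Likelihood Estimation for Hidden Markov Models. *Biometrika* **103**, 423–434.

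An, Q., Kevrekidis, Y., Lu, F., and M. Maggioni (2022). Unsupervised Learning of Observation Functions in State-Space Models by Nonparametric Moment Methods. arXiv:2207.05242.

Bickel, P. J. (1982). On Adaptive Estimation. *Annals of Statistics* **10**, 647–671.

Calvet, L. E., Czellar, V., and E. Ronchetti (2015). Robust Filtering. *Journal of the American Statistical Association* **110**, 1591–1606. Our references are to the version of June 11, 2013.

Calvet, L. E., and A. J. Fisher (2001). Forecasting Multifractal Volatility. *Journal of Econometrics* **105**, 27–58.

Chamberlain, G. (1986). Asymptotic Efficiency in Semi-Parametric Models with Censoring. *Journal of Econometrics* **32**, 189–218.

Chen, S., Koehler, F., Moitra, A., and M. Yau (2022). Kalman Filtering with Adversarial Corruptions. *Proceedings of the 54th ACM Symposium on Theory of Computing*. arXiv:2111.06395.

De Castro, Y., Gassiat, É., and S. Le Corff (2017). Consistent Estimation of the Filtering and Marginal Smoothing Distributions in Nonparametric Hidden Markov Models. *IEEE Transactions on Information Theory* **63**, 4758–4777.

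Dembo, A., and Y. Peres (1994). A Topological Criterion for Hypothesis Testing. *Annals of Statistics* **22**, 106–117.

Duran-Martin, G., Altamirano, M., Shestopaloff, A. Y., Sánchez-Betancourt, L., Knoblauch, J., Jones, M., Briol, F.-X., and K. Murphy (2024). Outlier-Robust Kalman Filtering through Generalised Bayes. arXiv:2405.05646.

Finucane, H., Tamuz, O., and Y. Yaari (2014). Scenery Reconstruction on Finite Abelian Groups. *Stochastic Processes and their Applications* **124**, 2754–2770.

Gassiat, É., Le Corff, S., and L. Lehéricy (2020). Identifiability and Consistent Estimation of Nonparametric Translation Hidden Markov Models with General State Space. *Journal of Machine Learning Research* **21**. arXiv:1902.01070.

Hu, Y., and S. M. Schennach (2008). Instrumental Variable Treatment of Nonclassical Measurement Error Models. *Econometrica* **76**, 195–216.

Hu, Y., and M. Shum (2012). Nonparametric Identification of Dynamic Models with Unobserved State Variables. *Journal of Econometrics* **171**, 32–44.

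Huber, P. J. (1964). Robust Estimation of a Location Parameter. *Annals of Mathematical Statistics* **35**, 73–101.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Masreliez, C. J., and R. D. Martin (1977). Robust Bayesian Estimation for the Linear Model and Robustifying the Kalman Filter. *IEEE Transactions on Automatic Control* **22**, 361–371.

Matzinger, H., and J. Lember (2006). Reconstruction of Periodic Sceneries Seen along a Random Walk. *Stochastic Processes and their Applications* **116**, 1584–1599.

Ruckdeschel, P. (2010). Optimally (Distributional-)Robust Kalman Filtering. arXiv:1004.3393.

Schick, I. C., and S. K. Mitter (1994). Robust Recursive Estimation in the Presence of Heavy-Tailed Observation Noise. *Annals of Statistics* **22**, 1045–1080.

Stone, C. J. (1975). Adaptive Maximum Likelihood Estimators of a Location Parameter. *Annals of Statistics* **3**, 267–284.

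van Handel, R. (2009). Observability and Nonlinear Filtering. *Probability Theory and Related Fields* **145**, 35–74.

Weidmann, J. (1987). *Spectral Theory of Ordinary Differential Operators.* Lecture Notes in Mathematics 1258, Springer.

Wolfowitz, J. (1957). The Minimum Distance Method. *Annals of Mathematical Statistics* **28**, 75–88.
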